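# INFERENCE FROM NEGATIVE DATA BY CHOOSING THE LARGEST CONSISTENT LANGUAGE

Claude

*Autonomous unpublished manuscript*

### Abstract

Shinohara showed that an indexed family of recursive languages, each nonempty and different from $\Sigma^*$, is inferable from negative data if every string lies in only finitely many of its languages. This paper gives a short direct proof, which uses no earlier theorem. The inference machine reads languages as binary numbers and guesses the largest one consistent with the data. Nonemptiness, which is tacit in the original statement, cannot be dropped: if the empty language is added to such a family, the result is inferable from negative data only when it has finitely many languages.

### 1. Preliminaries

We first recall the setting of Gold [3] and Angluin [1], in the form used by Shinohara [4].

Fix a nonempty finite alphabet $\Sigma$, and let $w_1, w_2, \dots$ be an effective listing of the set $\Sigma^*$ of all strings, without repetition. Subsets of $\Sigma^*$ are called *languages*.

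DEFINITION 1. An *indexed family of recursive languages* is a class $\mathcal{L} = L_1, L_2, \dots$ for which "$x \in L_i$" is decidable from $i$ and $x$.

Every class below is of this kind. One language may have many indices, and a class is called *finite* if it has finitely many distinct languages.

DEFINITION 2. For $L \neq \Sigma^*$, a *negative presentation* of $L$ is an infinite sequence $s_1, s_2, \dots$ with $\{s_1, s_2, \dots\} = \Sigma^* - L$.

DEFINITION 3. An *inference machine* is an effective procedure that reads one string at each stage $n = 1, 2, \dots$ and may then output an index. It *converges* to $k$ if its latest output is $k$ at all sufficiently late stages.

A machine that reads and writes at its own pace can be put in this form by simulating one of its steps per stage.

DEFINITION 4. A class $\mathcal{L}$ is *inferable from negative data* if some inference machine, given any negative presentation of any $L \in \mathcal{L}$, converges to an index of $L$.

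DEFINITION 5. A class $\mathcal{L}$ satisfies *Condition 2*, also known as *finite thickness*, if each string belongs to only finitely many distinct languages of $\mathcal{L}$.

The name is that of [4]. Equivalently, each nonempty finite set is included in only finitely many languages of $\mathcal{L}$. Angluin [1] proved that a class of nonempty languages with this property is inferable from positive data.

### 2. A Direct Proof of Shinohara's Theorem

The main result of [4], its Theorem 4, says that Condition 2 also suffices for negative data. The proof there passes to the complements and applies Angluin's characterization of inferability from positive data by finite "tell-tale" sets [1]. It gives a procedure that enumerates such sets and verifies three properties of them. The machine itself comes from the proof of Angluin's theorem.

Can the machine be written down at once? Negative data refute every language that is not a subset of the target, so we should prefer large languages. We measure size by

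$$b_n(K) = \sum_{t \le n,\ w_t \in K} 2^{\,n-t}.$$

This is the $n$-digit binary number whose $t$-th digit from the left is 1 exactly when $w_t \in K$.

**THEOREM 1.** [4] *A class $\mathcal{L}$ of nonempty languages different from $\Sigma^*$ is inferable from negative data whenever it satisfies Condition 2.*

**PROOF.** At stage $n$, call an index $i \le n$ a *candidate* if $L_i$ contains none of the data $s_1, \dots, s_n$. The machine outputs the candidate $i$ with the largest $b_n(L_i)$, taking the least index in case of a tie. If there is no candidate, it outputs nothing. This takes finitely many membership tests.

Let the data present $L$, let $k$ be the least index of $L$, and choose $w_p \in L$. At each stage $n \ge \max(k,p)$ the index $k$ is a candidate, so the guessed language $K$ satisfies $b_n(K) \ge b_n(L)$. Since $b_n(L)$ has a 1 among its first $p$ digits, so does $b_n(K)$. Thus $K$ contains one of $w_1, \dots, w_p$. By Condition 2, only finitely many distinct languages are ever guessed.

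Each $K \neq L$ is guessed only finitely often:

- If $K \not\subseteq L$, a string of $K - L$ appears in the data, and from then on no index of $K$ is a candidate.
- If $K \subsetneq L$, then $b_n(K) < b_n(L)$ for all large $n$, so $k$ beats every index of $K$.

Hence the guessed language is $L$ from some stage on, and the rule for ties makes the output $k$. $\square$

The machine is a variant of Gold's identification by enumeration [3], with the lexicographic order of languages placed ahead of the order of indices. Preferring large consistent languages is the dual of the familiar preference for minimal ones in inference from positive data [1]. The use of one string of the target to leave finitely many competitors comes from [1] and [4].

The simplification is that a single comparison, $b_n(K) \ge b_n(L)$, both confines the guesses to a finite class and eliminates the proper subsets of $L$. The machine therefore needs neither tell-tale sets nor a search for a string of $L$. The string $w_p$ occurs only in the analysis.

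Related general results concern the noisy data of Stephan [5], for which Case, Jain and Sharma [2] give tell-tale style characterizations of inferability. A negative presentation yields such data if we repeatedly label the strings seen so far as negative and the others as positive. The proof above does not need these results either.

### 3. Classes Containing the Empty Language

The statement in [4] does not mention nonemptiness, but its proof assumes it, since the procedure there starts by selecting a string of $L_i$. Is the assumption needed? The next theorem settles the remaining case. Its negative half is a diagonal argument of the kind introduced by Gold [3].

**THEOREM 2.** *Let $\mathcal{L}$ be a class of languages different from $\Sigma^*$ that satisfies Condition 2 and contains the empty language. Then $\mathcal{L}$ is inferable from negative data if and only if it is finite.*

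**PROOF.** In the proof of Theorem 1, the string $w_p$ served only to show that finitely many distinct languages are guessed. For a finite class this is automatic, so the same machine succeeds.

Now suppose that $\mathcal{L}$ is infinite and that a machine $M$ infers it from negative data. Let $\sigma$ be any finite sequence of strings. By Condition 2, only finitely many languages of $\mathcal{L}$ contain a string of $\sigma$. So $\sigma$ begins a negative presentation of some nonempty language of $\mathcal{L}$. It also begins a negative presentation of $\emptyset$. Hence $\sigma$ has a finite extension after which the latest output of $M$ is an index of a nonempty language, and another after which it is an index of $\emptyset$.

Start with the empty sequence. In round $t = 1, 2, \dots$, append $w_t$, then make an extension of the first kind, and then one of the second kind. The resulting sequence contains every string, so it is a negative presentation of $\emptyset$. But $M$ does not converge on it, a contradiction. $\square$

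For example, the class consisting of $\emptyset$ and all singletons satisfies Condition 2 and is not inferable from negative data.

The wording of Condition 2 in [4] asks that every finite set $F$ be included in only finitely many languages of the class. If $F = \emptyset$ is admitted there, the class is finite, and Theorems 1 and 2 show that it is inferable from negative data whether or not it contains the empty language. Under the usual reading, Definition 5, they show that a class of languages different from $\Sigma^*$ satisfying Condition 2 is inferable from negative data exactly when it is finite or omits the empty language. The machine of Section 2 works in all these cases.

### References

[1] ANGLUIN, D.: *Inductive Inference of Formal Languages from Positive Data*. Inform. Contr., **45** (1980), 117–135.

[2] CASE, J., JAIN, S. and SHARMA, A.: *Synthesizing Noise-Tolerant Language Learners*. Theoret. Comput. Sci., **261** (2001), 31–56.

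[3] GOLD, E.M.: *Language Identification in the Limit*. Inform. Contr., **10** (1967), 447–474.

[4] SHINOHARA, T.: *Inductive Inference from Negative Data*. Bull. Inform. Cybernet., **21** (3/4) (1985), 67–70.

[5] STEPHAN, F.: *Noisy Inference and Oracles*. Theoret. Comput. Sci., **185** (1997), 129–157.
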